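\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\tilde O}
\newcommand{\cB}{\mathcal B}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\slack}{\mathrm{slack}}
\newcommand{\lab}{\mathrm{label}}

\title{Exact shortest paths and maximum bipartite matching\\ in a $KT_1$ network with subquadratic communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $KT_1$ CONGEST model, the $n$ nodes of a network exchange messages of $O(\log n)$ bits over its $m$ edges. Each node starts out knowing its own polynomially bounded ID and those of its neighbors. King, Kutten and Thorup showed that such a network can build a minimum spanning tree without using most of its edges. We show that dense networks can do the same for two harder optimization problems.

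There is an absolute constant $\eps>0$ for which $O(n^{2-\eps})$ messages suffice, with high probability, to compute (i) exact single-source shortest paths for polynomially bounded nonnegative integer lengths, which may depend on the direction of an edge, and (ii) a maximum-cardinality matching, if the network is bipartite. The network is connected and may be asynchronous. All nodes are awake at the start and know $n$ up to a constant factor. Local computation is unrestricted, and the constant $\eps$ is very small.

The main tool rearranges the adjacency matrix without transmitting it. For every fixed $\delta>0$, after a setup with $n^{2-\Omega_\delta(1)}$ messages, a node can change its state, or count exactly how many of its neighbors have a state with a given property, with $O(n^{1/2+\delta})$ messages.
\end{abstract}

\section{Introduction}

Shortest-path trees and maximum matchings are among the basic structures that a network may need to compute about itself, the first for routing and the second for assigning work. The usual algorithms send at least one message over every edge. In a dense network with $n$ nodes and $m$ edges, this alone costs $\Theta(n^2)$ messages.

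In 1990, Awerbuch, Goldreich, Peleg and Vainish \cite{AGPV} proved that this cost is unavoidable, even for broadcast, if ID's may only be compared. In 2015, King, Kutten and Thorup \cite{KKT} hashed the ID's and built a minimum spanning tree (MST) with $\Ot(n)$ messages in a synchronous network. Mashreghi and King \cite{MK} then obtained $\Ot(n^{3/2})$ messages without synchrony. These results raise the question of how much of graph optimization can be done with $o(m)$ messages; see Pai, Pandurangan, Pemmaraju and Robinson \cite{PPPR}.

The method of \cite{KKT} adds up hash values of the edges at the nodes of a set. Edges inside the set cancel, and the edges leaving it remain. This suffices for an MST, where the useful edges are described by a cut and a common weight threshold. A shortest-path algorithm instead looks for an edge with $d(u)+w(u,v)<d(v)$, a condition that neither endpoint can check alone. A maximum matching presents a further difficulty: the standard algorithm \cite{HK} scans the graph about $\sqrt n$ times, so a small saving on each scan is of no use. We overcome both difficulties.

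\medskip
Our model is that of \cite{MK}. The network is a connected simple graph. For a fixed constant $c$, the nodes have distinct ID's in $\{1,\dots,n^c\}$. A node knows its ID, the ID's of its neighbors, and an upper bound on $n$ that is within a constant factor. Messages have $O(\log n)$ bits and arrive after arbitrary finite delays. All nodes are awake at the start and have private random bits. Local computation and memory are not restricted. An \emph{arc} is an ordered pair of adjacent nodes. ``W.h.p.'' means with probability at least $1-n^{-c'}$ for any desired constant $c'$. We prove the following for an absolute constant $\eps>0$.

\begin{theorem}\label{t:paths}
Suppose each arc has a length in $\{0,1,\dots,n^c\}$, known to both its endpoints, and one node is designated as the source. There is an asynchronous algorithm which w.h.p.\ uses $O(n^{2-\eps})$ messages and gives each node its exact distance from the source and its parent in a shortest-path tree.
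\end{theorem}

\begin{theorem}\label{t:match}
Suppose the network is bipartite. There is an asynchronous algorithm which w.h.p.\ uses $O(n^{2-\eps})$ messages and computes a maximum-cardinality matching, with each matched node knowing its mate.
\end{theorem}

The running time is bounded by the number of messages. Theorem~\ref{t:paths} covers directed graphs, since a forbidden direction can be given a very large length. The value of $\eps$ that comes from our proof is tiny, and we do not optimize it. The bounds are $o(m)$ only when $m=\omega(n^{2-\eps})$.

\medskip
Both algorithms are built from four procedures. Each node has a \emph{state} of $O(\log n)$ bits, which includes its ID. A \emph{coloring} is a commonly known function of the length of an arc. A \emph{test} is a predicate of the states of an arc's endpoints and of its color under an installed coloring, and is specified by $O(\log n)$ bits. The edges are partitioned into \emph{cells}, each with a nearby \emph{coordinator}. An edge is \emph{exposed} if its coordinator knows the edge and its lengths, and \emph{hidden} otherwise. Hidden edges occur only in certain cells, called \emph{dense}.
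\begin{itemize}[noitemsep]
\item Install$(\chi)$: makes the coloring $\chi$ available to tests.
\item Publish$(v)$: replaces the state of $v$.
\item Count$(u,g)$: returns to $u$ the number of arcs $(u,v)$ that pass the test $g$.
\item Expose$(g)$: exposes every edge with an arc that passes $g$.
\end{itemize}

\begin{lemma}\label{l:tools}
For each $\delta\in(0,1/10]$ there is an $\eta\in(0,\delta/20]$ with the following property. After a setup which succeeds w.h.p.\ and uses $\Ot(n^{2-\eta})$ messages:
\begin{enumerate}[noitemsep,label=(\alph*)]
\item Publish and Count use $O(n^{1/2+2\delta})$ messages each;
\item Install uses $\Ot(n^{2-\eta})$ messages if there are at most $n^{15\eta}$ colors;
\item Expose uses $\Ot(n^{2-\eta})$ messages if at most $n^{2-6\eta}$ arcs of dense cells pass the test.
\end{enumerate}
\end{lemma}

Without the setup, the obvious choices are to push each new state to all neighbors or to poll all neighbors at each query. Either can cost $n$ messages. It matters that the exponent in (a) comes close to $1/2$, because the matching algorithm makes about $n^{47/32}$ calls.

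\bigskip\noindent{\bf Other previous work}

\smallskip\noindent
{\it Similar techniques:} As in \cite{KKT}, our savings come from the fact that both endpoints know each edge. The identity in Section~\ref{s:split} combines two older ideas. Grouping pairs so that the unwanted members of a group are already known to the recipient is the principle behind nearly complete Ruzsa--Szemer\'edi graphs \cite{AMS} and coded caching \cite{MN}. Assigning each monomial to the party in whose variables it has low degree goes back to Babai, G\'al, Kimmel and Lokam \cite{BGKL}; see also \cite{CLP}. The resulting trade-off resembles the non-rigidity theorem of Alman and Williams \cite{AW}.

For shortest paths we use scaling \cite{Gabow,KS} and advance in strips \cite{Fred}. We also compute modulo a random prime and list the false positives, as in \cite{CDXZ}. For matching we use auctions \cite{Bert} and the path counting of \cite{HK}. Examining some edges only at coarse price steps is adapted from the weighted push-relabel method of \cite{BBST}. Lemma~\ref{l:few} is what makes that idea applicable here.

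\smallskip\noindent
{\it Message complexity:} Trade-offs between time and messages for spanning trees appear in \cite{GK,GP,IKM}. A breadth-first tree can be built with $\Ot(n)$ messages of unbounded size \cite{DPRS}. Dufoulon et al.\ \cite{DPPPR} save messages by gathering edges at cluster centers, which gives $\Ot(n^2)$ messages for all-pairs shortest paths and for bipartite matching. We treat the sparse parts of the network in the same way. In a synchronous network, silence can encode information, so any graph problem can be solved with $\Ot(n)$ messages in exponential time \cite{PPPR}. Apart from that device, we know of no published $n^{2-\Omega(1)}$ bound for either of our problems with short messages.

\bigskip\noindent{\bf Definitions and Organization}

\smallskip\noindent
{\it Definitions:} We write $[N]=\{1,\dots,N\}$ and $\binom{a}{\le b}=\sum_{i\le b}\binom ai$. The notation $\Ot$ hides powers of $\log n$. The matrix $E_{ij}$ has a 1 at $(i,j)$ and 0 elsewhere, and $\langle A,B\rangle=\sum_{i,j}A(i,j)B(i,j)$. We assume throughout that $n$ exceeds a sufficiently large constant, since a smaller network can be gathered at one node.

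\smallskip\noindent
{\it Organization:} Section~\ref{s:tools} proves Lemma~\ref{l:tools}. Section~\ref{s:paths} proves Theorem~\ref{t:paths} and Section~\ref{s:match} proves Theorem~\ref{t:match}. The construction of the cells, which uses standard methods, is in the Appendix.

\section{Count and Expose}\label{s:tools}

Initially a node holds one row of the adjacency matrix, and using that row may require $n$ states. If the node held a $\sqrt n\times\sqrt n$ block instead, $2\sqrt n$ states would suffice. Moving the entries into such blocks would cost $n^2$ messages. We get almost the same effect while moving fewer numbers.

\subsection{Splitting a matrix entry}\label{s:split}

\begin{lemma}\label{l:split}
For each $\delta\in(0,1/10]$ there is a $\kappa\in(0,\delta]$ such that the following holds for all large $N$. For $i\in[N]$ there are sets $\Gamma_i\subseteq[N]$ and indexed families $\cB_i$ of integer $N\times N$ matrices such that:
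\begin{enumerate}[noitemsep,label=(\alph*)]
\item $\sum_i|\cB_i|\le N^{2-\kappa}$;
\item each $j\in[N]$ lies in $\Gamma_i$ for at most $N^{1/2+\delta}$ values of $i$;
\item for all $i,j$ we have $E_{ij}=P_{ij}+Q_{ij}+R_{ij}$, where $P_{ij}$ is the sum of a subfamily of $\cB_i$, $Q_{ij}$ is the sum of a subfamily of $\cB_j$, and $R_{ij}$ vanishes outside $\Gamma_i\times\Gamma_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\alpha\le\delta/2$ with $1/\alpha$ a positive integer. Fix an integer $K\ge10$ so large that
\begin{equation}\label{e:K}
4(eK)^{1+2\alpha}\le\big((K-2)/2\big)^{1+3\alpha}.
\end{equation}
Let $s$ be a multiple of $1/\alpha$, to be chosen later. Put $\sigma=(1-\alpha)s$ and $q=(1-2\alpha)s$, so that $s+q=2\sigma$.

Let $\cX$ consist of the subsets of $[Ks]$ of size $2s$, and $\cY$ of those of size $3s$. Call $X\in\cX$ and $Y\in\cY$ \emph{partners} if $|X\cap Y|=s$. Call $X'\in\cX$ \emph{near} $X$ if $|X\cap X'|\ge s$, and call $Y'\in\cY$ \emph{near} $X$ if $|X\cap Y'|>2\sigma$. We first work with matrices indexed by $\cX\times\cY$.

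For partners $X',Y'$, define a polynomial in variables $x_z,y_z$, $z\in[Ks]$, by
\[
f_{X'Y'}(x,y)=\prod_{z\in X'\cap Y'}(1-x_z-y_z)\ \cdot\sum_{\substack{I\subseteq Y'\setminus X'\\ |I|\le q}}(-1)^{|I|}\prod_{z\in I}x_z .
\]
It is multilinear and has degree at most $2\sigma$. For partners $X,Y$, define a matrix $Z_{XY}$ as follows. If $X',Y'$ are partners with $X'\cup Y'=X\cup Y$, its entry at $(X',Y')$ is $f_{X'Y'}(\mathbf 1_{X\setminus Y},\mathbf 1_{Y\setminus X})$. All other entries are 0.

\smallskip\noindent
{\it Claim 1: $Z_{XY}(X,Y)=1$. At every other nonzero entry $(X',Y')$, both $X'$ and $Y'$ are near $X$.}

\smallskip\noindent
{\it Proof of Claim 1:} The unions are equal, so for $z\in X'\cap Y'$ the factor $1-x_z-y_z$ is 1 if $z\in X\cap Y$ and 0 otherwise. Hence the product is 1 if $X\cap Y=X'\cap Y'$ and 0 otherwise. Assume these intersections are equal. Then $X'$ is near $X$.

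Let $t=|(X\setminus Y)\cap(Y'\setminus X')|$, so that $|X\cap Y'|=s+t$. The sum in $f_{X'Y'}$ evaluates to $\sum_{i\le q}(-1)^i\binom ti$. This is 1 for $t=0$ and 0 for $1\le t\le q$. If $t=0$, then $X\setminus Y\subseteq X'\setminus Y'$. Both sets have size $s$, so $(X',Y')=(X,Y)$. If $t>q$, then $Y'$ is near $X$.

\smallskip\noindent
{\it Claim 2: There are integer matrices $G_{X,U,I}$ and $H_{Y,U,J}$, depending only on their subscripts, such that for all partners $X,Y$ with union $U$,}
\[
Z_{XY}=\sum_{I\subseteq X\setminus Y,\ |I|\le\sigma}G_{X,U,I}\ +\sum_{J\subseteq Y\setminus X,\ |J|\le\sigma}H_{Y,U,J}.
\]

\noindent
{\it Proof of Claim 2:} Define a matrix $F_{U,I,J}$ as follows. At partners $(X',Y')$ with union $U$, its entry is the coefficient of $\prod_{z\in I}x_z\prod_{z\in J}y_z$ in $f_{X'Y'}$. Elsewhere it is 0. Then $Z_{XY}$ is the sum of $F_{U,I,J}$ over $I\subseteq X\setminus Y=U\setminus Y$ and $J\subseteq Y\setminus X=U\setminus X$. By the degree bound, a nonzero term with $|I|>\sigma$ has $|J|\le\sigma$. So we may take
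\[
G_{X,U,I}=\sum_{J\subseteq U\setminus X}F_{U,I,J},\qquad
H_{Y,U,J}=\sum_{I\subseteq U\setminus Y,\ |I|>\sigma}F_{U,I,J}.
\]

\smallskip\noindent
{\it Counting.} Each $X$ has $D=\binom{2s}{s}\binom{(K-2)s}{2s}$ partners. For a fixed $X$ and $U$, there are $\binom{2s}{s}$ partners but only $\binom{2s}{\le\sigma}$ matrices $G_{X,U,I}$. By Hoeffding's inequality and $\binom{2s}{s}\ge4^s/(2s+1)$, the ratio of matrices to partners is at most
\[
\rho=(2s+1)e^{-\alpha^2s}.
\]
For a fixed $Y$ and $U$, the corresponding ratio is $\binom{3s}{\le\sigma}/\binom{3s}{s}\le2\cdot2^{-\alpha s}\le\rho$, because $\binom{3s}{i-1}\le\frac12\binom{3s}{i}$ for $i\le s$. Thus there are at most $2\rho|\cX|D$ matrices $G$ and $H$ in total.

A set near $X$ has at most $(1+2\alpha)s$ elements outside $X$. So the number of such sets is at most
\[
\Lambda=4^s(eK)^{(1+2\alpha)s}\le D^{1/2+3\alpha/2},
\]
by (\ref{e:K}) and $D\ge((K-2)/2)^{2s}$. Also $|\cX|\le D\le|\cY|$. The first of these inequalities holds because $\binom{Ks}{2s}/\binom{(K-2)s}{2s}\le(\frac{K-2}{K-4})^{2s}\le2^s\le\binom{2s}{s}$.

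\smallskip\noindent
{\it Folding onto $[N]$.} Choose the least multiple $s$ of $1/\alpha$ with $D\ge9N\ln N$. Each step in $s$ changes $D$ by a bounded factor, so $D=O(N\log N)$ and $s=\Theta(\log N)$.

There is a map $\psi:\cY\to[N]$ such that, for every $j$, each $X$ has a partner in $\psi^{-1}(j)$, and $|\psi^{-1}(j)|\le2|\cY|/N$. Indeed, a random map fails the first condition for a given $(X,j)$ with probability at most $e^{-D/N}\le N^{-9}$. It fails the second for a given $j$ with probability at most $e^{-|\cY|/(3N)}\le N^{-3}$. A union bound applies.

Let $b=\lceil N/|\cX|\rceil$, so that $N\le b|\cX|=O(N\log N)$. Choose maps $\phi_1,\dots,\phi_b:\cX\to[N]$ such that each $i$ equals $\phi_\ell(X)$ for at least one and at most $O(\log N)$ pairs $(\ell,X)$. Let $\Phi_\ell$ be the linear map that sends the unit matrix at $(X',Y')$ to $E_{\phi_\ell(X'),\psi(Y')}$.

The family $\cB_i$ consists of all $\Phi_\ell(G_{X,U,I})$ with $\phi_\ell(X)=i$ and all $\Phi_\ell(H_{Y,U,J})$ with $\psi(Y)=i$. The set $\Gamma_i$ consists of all $\phi_\ell(X')$ and $\psi(Y')$ with $X'$ and $Y'$ near $X$, over all $(\ell,X)$ with $\phi_\ell(X)=i$.

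For (c), choose $(\ell,X)$ with $\phi_\ell(X)=i$ and a partner $Y$ of $X$ with $\psi(Y)=j$. Claim 2 writes $\Phi_\ell(Z_{XY})$ as $P_{ij}+Q_{ij}$. By Claim 1, $R_{ij}=E_{ij}-\Phi_\ell(Z_{XY})$ vanishes outside $\Gamma_i\times\Gamma_i$.

For (a), the total size is at most $2\rho b|\cX|D=O(\rho N^2\log^2N)$, and $\rho=N^{-\Omega(1)}$.

For (b), nearness is symmetric on $\cX$, so $j$ enters $O(\Lambda\log N)$ sets $\Gamma_i$ as some $\phi_\ell(X')$. By symmetry and double counting, each $Y'$ is near at most $|\cX|\Lambda/|\cY|$ sets $X$. So $j$ enters at most $b\cdot(2|\cY|/N)\cdot|\cX|\Lambda/|\cY|=O(\Lambda\log N)$ sets $\Gamma_i$ as some $\psi(Y')$. Since $3\alpha/2<\delta$, the total is at most $N^{1/2+\delta}$.
\end{proof}

These objects depend only on $N$ and $\delta$. All nodes obtain the same ones without communication, by making the lexicographically first valid choices.

\subsection{Cells}

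\begin{lemma}\label{l:cells}
Fix $\eta\in(0,1/10)$. With $\Ot(n^{2-\eta})$ messages, the network can w.h.p.\ build a rooted spanning tree $T$, learn $n$, and partition its edges into light and dense cells such that:
\begin{enumerate}[noitemsep,label=(\alph*)]
\item Each node belongs to $O(\log n)$ cells and knows the cell of each of its edges. The coordinator of a cell knows the cell's nodes and can exchange a message with any of them at cost $O(n^\eta)$.
\item All edges of light cells are exposed. The dense cells are node-disjoint, and there are at most $n^\eta$ of them.
\item The nodes of a dense cell have distinct indices in $[N]$, where $N=\Theta(n^{1+\eta})$. The coordinator knows all these indices. Each node knows its own index and those of its neighbors in the cell.
\end{enumerate}
\end{lemma}

The proof is in the Appendix. From now on, the root starts each global step and detects its end, using acknowledgments and a broadcast-and-echo on $T$ \cite{DS}. This adds a constant factor and $O(n)$ messages per step. Sequential steps are carried out by a single token. A \emph{tour} takes the token around $T$ and costs $O(n)$ messages.

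\subsection{The procedures}

\begin{proof}[Proof of Lemma~\ref{l:tools}]
Take $\kappa$ from Lemma~\ref{l:split}, put $\eta=\kappa/20$, and build the cells. Every published state is sent to the coordinators of its node's cells. The coordinator of a light cell can then count by itself, and $u$ adds up the answers from its cells. It remains to treat a dense cell.

We identify the nodes of the cell with their indices. Say that $x$ \emph{watches} the nodes of the cell that lie in $\Gamma_x$. All arithmetic is modulo $n^2+1$. Each transmitted number therefore has $O(\log n)$ bits, and counts are recovered exactly.

\smallskip\noindent
{\it Publish.} The coordinator forwards the new state of $v$ to the watchers of $v$. This costs $O(n^\eta N^{1/2+\delta})=O(n^{1/2+2\delta})$ messages. Every node publishes once during the setup.

\smallskip\noindent
{\it Install.} Let $A^\gamma$ be the adjacency matrix of the cell's arcs of color $\gamma$. By Lemma~\ref{l:split}(c),
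\begin{equation}\label{e:sum}
A^\gamma=C^\gamma+\sum_xR_x^\gamma,\qquad C^\gamma=\sum_{(u,v)}(P_{uv}+Q_{uv}),\qquad R_x^\gamma=\sum_{(x,v)}R_{xv},
\end{equation}
where the last two sums range over the cell's arcs of color $\gamma$. Node $x$ computes $R_x^\gamma$ locally. For each color $\gamma$ and each $B\in\cB_x$, it sends the coordinator one number: how often $B$ occurs in the $P_{xv}$ of its outgoing arcs and the $Q_{vx}$ of its incoming arcs of color $\gamma$. These numbers determine $C^\gamma$. Multiplying the number of cells, the routing cost, the number of colors and $\sum_i|\cB_i|$ bounds the total cost by
\[
O(n^\eta\cdot n^\eta\cdot n^{15\eta}\cdot N^{2-\kappa})=O(n^{2-\kappa+19\eta})=O(n^{2-\eta}).
\]
The constant coloring is installed during the setup.

\smallskip\noindent
{\it Count.} Let $M^\gamma(u,v)=1$ if $u$ and $v$ are nodes of the cell and an arc $(u,v)$ of color $\gamma$ would pass $g$. Let $M^\gamma(u,v)=0$ otherwise. The answer is $\sum_{\gamma,v}A^\gamma(u,v)M^\gamma(u,v)$, into which we substitute (\ref{e:sum}). The coordinator evaluates the part involving $C^\gamma$. The part involving $R_x^\gamma$ is zero unless $x$ watches $u$, and it depends only on states that $x$ watches. So one request to each watcher of $u$, and one reply from each, suffice.

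\smallskip\noindent
{\it Expose.} The coordinator sends each node $x$ the test $g$ and the numbers $\langle B,M^\gamma\rangle$ for all $B\in\cB_x$ and all $\gamma$. This costs as much as Install. For an arc $(u,v)$ of color $\gamma$, node $u$ can now compute the \emph{share} $\langle P_{uv}+R_{uv},M^\gamma\rangle$, and $v$ can compute the share $\langle Q_{uv},M^\gamma\rangle$. The two shares add up to $M^\gamma(u,v)$, which is 1 if the arc passes and 0 otherwise.

The coordinator divides the cell's nodes, in order of ID, into groups of $\mu=\lceil n^{2\eta}\rceil$ nodes (the last may be smaller), and announces the boundaries. For each group, each node reports the sum of its shares over arcs to that group, and the sum over arcs from that group. The coordinator thus learns the number of passing arcs for each ordered pair of groups. Where this number is nonzero, it collects all of the at most $\mu^2$ edges between the two groups. Over all cells the cost is $O(n^\eta(n^2/\mu+n^{2-6\eta}\mu^2))=O(n^{2-\eta})$.
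\end{proof}

By binary search with $O(\log n)$ calls to Count, a node can find an outgoing arc that passes a test, or learn that there is none. In the same way it can find a neighbor that minimizes a given field of the state. We call either search \emph{FindNbr}.

For the rest of the paper we fix $\delta=1/100$. Then Publish, Count and FindNbr cost $\Ot(n^{0.52})$ messages each, and $\eta\le1/2000$. We prove both theorems with the bound $\Ot(n^{2-\eta})$, so $\eps=\eta/2$ suffices.

\section{Shortest paths}\label{s:paths}

\subsection{Rounding the lengths}\label{s:round}

Let $w$ denote the lengths. Each node publishes an integer potential $\pi(v)\ge0$, which is 0 at the source. We keep every \emph{reduced length} $\hat w(u,v)=w(u,v)+\pi(u)-\pi(v)$ nonnegative. Let $\hat d$ denote distance from the source under $\hat w$, so that the true distance of $v$ is $\pi(v)+\hat d(v)$. The root keeps a bound $L\ge\max_v\hat d(v)$. Initially $\pi=0$ and $L=n^{c+1}$.

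Potentials never exceed the true distances, so $\hat w\le2n^{c+1}$ throughout. Fix $J=O(\log n)$ with $2^J>2n^{c+1}$. For $0\le j\le J$, put
\[
w_j(u,v)=\lfloor w(u,v)/2^j\rfloor+\lfloor(\pi(u)-\pi(v))/2^j\rfloor .
\]
This equals $\lfloor\hat w/2^j\rfloor$ or $\lfloor\hat w/2^j\rfloor-1$. Call an arc \emph{$j$-short} if $w_j\in\{-1,0\}$. A $j$-short arc has $\hat w<2^{j+1}$, and any other arc has $\hat w\ge2^j$. Every arc is $J$-short, and an arc is $0$-short exactly when $\hat w=0$.

Let $j_0$ be the largest $j\ge0$ with $2^{j+2}n\le L$, or $0$ if there is none. Put $\ell_{j_0}=0$, and $\ell_j=2^{j-1}$ for $j>j_0$. The \emph{rounded length} $w'$ of an arc is $\ell_j$ for the least $j\ge j_0$ such that the arc is $j$-short. Let $d'$ denote distance from the source under $w'$.

\begin{lemma}\label{l:scale}
Each $d'(v)$ is a multiple of $2^{j_0}$ and is at most $8n\cdot2^{j_0}$. Replacing $\pi$ by $\pi+d'$ keeps the reduced lengths nonnegative and makes every reduced distance at most $7L/8$.
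\end{lemma}

\begin{proof}
If the least scale of an arc is $j>j_0$, then $w'\le\hat w<4w'$. If it is $j_0$, then $w'=0$ and $\hat w\le L/(2n)$. Hence $d'\le\hat d\le4d'+L/2$. The first statement follows because each $\ell_j$ is a multiple of $2^{j_0}$ and $L<8n\cdot2^{j_0}$.

The new reduced length of $(u,v)$ is $\hat w+d'(u)-d'(v)\ge\hat w-w'\ge0$. The new reduced distance is $\hat d-d'\le3\hat d/4+L/8\le7L/8$.
\end{proof}

\subsection{Testing for short arcs}

Being $j$-short is not directly a test that we can afford, since $\lfloor w/2^j\rfloor$ takes too many values to serve as a color.

\begin{lemma}\label{l:short}
Fix $\pi$ and $j$. After a preparation that w.h.p.\ uses $\Ot(n^{2-\eta})$ messages, Count and FindNbr can be restricted to the $j$-short arcs, for any test of the states, with no change in their cost.
\end{lemma}

\begin{proof}
For each arc let $\tau=w_j(w_j+1)$. Then $\tau=0$ exactly for the $j$-short arcs, and $|\tau|\le n^{O(1)}$. Let $\mathcal P$ be the set of primes between $n^{7\eta}$ and $2n^{7\eta}$. A nonzero $\tau$ has at most $r$ divisors in $\mathcal P$, for some constant $r$. Fix distinct $p_0,\dots,p_r\in\mathcal P$.

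The root draws $p\in\mathcal P$ uniformly. Call an arc \emph{false} if $p\mid\tau$ and $\tau\ne0$. The expected number of false arcs is at most $rn^2/|\mathcal P|=O(n^{2-7\eta}\log n)$. So with probability at least $1/2$ there are at most $n^{2-6\eta}$ of them.

An arc is false if and only if it satisfies ``$p\mid\tau$ and $p_i\nmid\tau$'' for some $i$. This condition is a test, with the residues of $\lfloor w/2^j\rfloor$ modulo $p$ and $p_i$ as the color. There are at most $4n^{14\eta}$ such colors. For each $i$, install this coloring and count all passing arcs, by one Count at each node and an echo on $T$. If some total exceeds $n^{2-6\eta}$, draw $p$ again. W.h.p.\ $O(\log n)$ draws suffice. Then call Expose for each $i$.

The coordinators now know all false arcs. To count the $j$-short arcs at $u$ that pass $g$, count those that pass $g$ and have $p\mid\tau$. Each coordinator then subtracts the false ones locally.
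\end{proof}

\subsection{Building a shortest-path tree}

In this subsection, lengths and labels are measured in units of $2^{j_0}$. Each node publishes a label, which is initially $0$ at the source and $\infty$ elsewhere. Let $z=\lceil n^{1/4}\rceil$.

\medskip\noindent
{\bf RoundedDistances.} For $t=0,z,2z,\dots$ up to $8n$, make a tour. On first reaching a node $u$, call Scan$(u)$ if its label lies in the \emph{strip} $[t,t+z)$.

\medskip\noindent
{\bf Scan$(u)$.} For each $j=j_0,\dots,J$, repeat the following.
\begin{enumerate}[noitemsep]
\item Use FindNbr to find a $j$-short arc $(u,v)$ with $\lab(v)>\lab(u)+\ell_j$. If there is none, go to the next $j$.
\item Node $v$ publishes the label $\lab(u)+\ell_j$ and takes $u$ as its parent.
\item If the new label lies in the current strip, pass the token to $v$, run Scan$(v)$, and return the token.
\end{enumerate}

\noindent{\bf Proof of correctness}

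\begin{lemma}\label{l:strips}
RoundedDistances computes $d'$ with $\Ot(n^{1.77})$ messages.
\end{lemma}

\begin{proof}
Labels only decrease, and they never fall below $d'$. Labels assigned during Scan$(u)$ are at least $\lab(u)$, so that label does not change during the call. A node that ends a strip with its label in that strip has been scanned with that label, either when the label was assigned or by the tour. Later strips assign only larger values. Thus every node with final label at most $8n$ has been scanned with its final label. Since $d'\le8n$, induction along shortest paths shows that the labels equal $d'$.

Suppose scale $j$ lowers the label of $v$ during the strip $[t,t+z)$. The new label lies in $[t+\ell_j,t+z+\ell_j)$. So this happens at most $z$ times in that strip, and never in a later one. Hence there are $O(nz\log n)$ label changes. The tours start at most one Scan per node. In total there are $\Ot(nz)$ calls to Publish and FindNbr, which cost $\Ot(n^{1.77})$ messages. The tours cost $O(n^2/z)$.
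\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:paths}]
In one phase, apply Lemma~\ref{l:short} for each $j$, run RoundedDistances, add $d'$ (in the original units) to $\pi$, and replace $L$ by $\lfloor7L/8\rfloor$. A phase costs $\Ot(n^{2-\eta})$ messages. By Lemma~\ref{l:scale}, after $O(\log n)$ phases we have $L=0$, and $\pi$ is the true distance.

Now run one more phase. Here $j_0=0$, and every label ends at 0. Each node other than the source received this label from a node whose label was already 0, over an arc of reduced length 0. The parent pointers therefore form a shortest-path tree.
\end{proof}

\section{Maximum matching}\label{s:match}

The parity of depth in $T$ divides the nodes into left and right. In an edge $uv$, the node $u$ is the left one. Let $\nu$ be the size of a maximum matching, and let $W=\lceil n^{1/16}\rceil$.

Simulating \cite{HK} would take $n^{3/2}$ calls to our procedures, and so more than $n^2$ messages. We first expose $O(n^2/W)$ carefully chosen edges, after which some maximum matching has only $O(n/W)$ hidden edges. This lets us save a factor $\sqrt W$ in the number of calls.

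\subsection{An auction that favors a random sample}

Let $S$ contain each edge independently with probability $W^2/n$, as decided by its left endpoint. The other endpoint and the coordinator are told of each sampled edge. W.h.p.\ every node has at most $2W^2$ sampled edges, so $|S|\le nW^2$. We assume this below.

Put $k=W^3$ and $h=W^4$. Each node simulates $k$ copies of itself, and copies of adjacent nodes are adjacent. Left copies are \emph{bidders} and right copies are \emph{items}. Each $e=uv\in S$ is given a \emph{favored pair} of copies $(u_e,v_e)$, with no copy in two favored pairs. Every item has a price, initially 0. A bidder's \emph{charge} for an adjacent item is the item's price, less $W$ if the two form a favored pair.

\medskip\noindent
{\bf FirstAuction.} While some bidder owns no item and has not retired, it finds an item of least charge. If that charge is at least $h$, the bidder retires. Otherwise it takes the item from its owner, if any, and raises the price by 1.

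\medskip
Let $p(v)$ be the least price of a copy of $v$, which $v$ publishes. A bid takes one FindNbr, one direct query about the favored item, and at most one Publish. A tour starts the bidders in turn. The token follows each chain of displaced bidders and then retraces its steps. Prices never exceed $h+W$, so there are $O(nkh)=O(nW^7)$ calls in all.

Let $M_1$ be the final matching of copies. With the final prices, each left node computes and publishes
\[
a(u)=\min\Big\{h,\ \min_{v\text{ adjacent to }u}p(v)\Big\}.
\]
Put $\slack(uv)=p(v)-a(u)\ge0$, and call an edge \emph{tight} if its slack is less than $W-2$.

\begin{lemma}\label{l:first}
\begin{enumerate}[noitemsep,label=(\alph*)]
\item $k\nu-|M_1|\le2n/W$.
\item Every maximum matching has at most $2n/(W-2)$ edges that are not tight.
\item The favored pair of every tight edge of $S$ belongs to $M_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
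Suppose a copy of $u$ owns a copy of $v$. When it bought the item, its charge was below $h$ and at most the price of every adjacent item. Prices only rise, so that charge is at most $a(u)$. If the pair is not favored, the item's final price is therefore at most $a(u)+1\le p(v)+1$, and $\slack(uv)\le1$. If the pair is favored, then $\slack(uv)\le W+1$.

Put $y(u)=h-a(u)$ on the left and $y(v)=p(v)$ on the right. Then $y\ge0$, and $y(u)+y(v)=h+\slack(uv)$ on each edge. A node with an unmatched copy has $y=0$, since that copy has retired or has never been bought. Summing over all copies gives
\[
k\sum_xy(x)\le(h+1)|M_1|+W|S|\le h|M_1|+2kn .
\]
So every maximum matching $M^*$ satisfies
\[
h\nu+\sum_{e\in M^*}\slack(e)\le\sum_xy(x)\le h|M_1|/k+2n .
\]
Dropping the slacks gives $k\nu-|M_1|\le2kn/h$, which is (a). By K\H{o}nig's theorem the network has a vertex cover of size $\nu$, so $|M_1|\le k\nu$. Hence the total slack of $M^*$ is at most $2n$, which gives (b).

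For (c), suppose the favored pair of $e=uv\in S$ is not in $M_1$. The item $v_e$ is either unowned or owned through a pair that is not favored, so its price is at most $p(v)+1$. Thus the charge of $u_e$ for $v_e$ never exceeded $p(v)+1-W$. If $u_e$ retired, then $a(u)\le h\le p(v)+1-W$. Otherwise $u_e$ owns another item, with final price at least $a(u)$, and it bought that item at a charge of at least $a(u)-1$. In both cases $\slack(e)\ge W-2$.
\end{proof}

\subsection{Exposing most of a maximum matching}

{\bf Prepare.}
\begin{enumerate}[noitemsep]
\item Expose the at most $kn$ edges underlying $M_1$, by reporting them directly to their coordinators.
\item The coordinator of each dense cell partitions the cell's nodes, starting from a single part. It splits a part whenever the part can be divided into two sets, each of at least $n/W^2$ nodes, that are joined by at most $2n/W$ tight sampled edges of the cell. This is a local exhaustive search.
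\item Call a final part \emph{large} if it has at least $n/W$ nodes. Each node of a dense cell is told its part and whether it is large, and publishes both.
\item Call Expose on the tight edges of dense cells that do not lie inside a large part.
\end{enumerate}

\begin{lemma}\label{l:list}
W.h.p.\ at most $5n^2/W$ edges pass the test in Step 4, so Lemma~\ref{l:tools}(c) applies.
\end{lemma}

\begin{proof}
At most $n^2/W$ edges lie inside parts that are not large. Let $F$ be the set of tight edges of dense cells that join different parts. Every part created by a split has at least $n/W^2$ nodes, so there are at most $W^2$ splits in total. Hence $|F\cap S|\le2nW$.

The graph and its cells are fixed before $S$ is drawn. The set $F$ is then determined by the values $a$ and $p$ and by the partition, so it is one of $n^{O(n)}$ fixed sets. A fixed set of more than $4n^2/W$ edges contains more than $4nW$ sampled edges in expectation. By the Chernoff bound, it contains at most $2nW$ of them with probability at most $e^{-nW/2}$. A union bound gives $|F|\le4n^2/W$ w.h.p.
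\end{proof}

\begin{lemma}\label{l:few}
After Prepare, some maximum matching has at most $5n/W$ hidden edges.
\end{lemma}

\begin{proof}
Give exposed edges weight $n$ and hidden edges weight $n-1$, and let $M^*$ be a matching of maximum weight. Since $\nu<n$, it has $\nu$ edges. By Egerv\'ary's theorem \cite{Schrijver}, there are integers $\xi(x)\ge0$ such that $\xi(u)+\xi(v)$ is at least the weight of each edge $uv$, with equality on $M^*$, and $\xi=0$ at unmatched nodes.

Define the \emph{level} of a node by $\lambda(u)=\xi(u)$ on the left and $\lambda(v)=n-\xi(v)$ on the right. Levels lie in $\{0,\dots,n\}$. Exposed edges have $\lambda(u)\ge\lambda(v)$. Edges of $M^*$ have $\lambda(u)\le\lambda(v)$, with strict inequality if they are hidden.

For a threshold $t\in[n]$, let $C_t$ consist of the left nodes of level at least $t$ and the right nodes of level below $t$. This set contains no node left unmatched by $M^*$, and at most one end of each edge of $M^*$. So $|C_t|\le\nu$. It contains at least one end of each exposed edge. It contains both ends if the exposed edge \emph{crosses} $t$, meaning that exactly one end has level at least $t$.

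Every pair of $M_1$ lies over an exposed edge. It therefore uses at least one of the at most $k\nu$ copies of nodes in $C_t$, and it uses two if its edge crosses $t$. By Lemma~\ref{l:first}(a), at most $2n/W$ pairs of $M_1$ lie over crossing edges. By Lemma~\ref{l:first}(c), at most $2n/W$ tight sampled edges cross $t$. No part can be split further, so in each part one side of the threshold has fewer than $n/W^2$ nodes.

Consider a large part and a median of its levels. At least $n/(2W)\ge n/W^2$ of its nodes lie at or below the median, and at least as many lie at or above it. So fewer than $n/W^2$ lie strictly above it, and fewer than $n/W^2$ lie strictly below it. There are at most $W$ large parts. In total, at most $2n/W$ of their nodes are off the median of their part.

A hidden tight edge of $M^*$ lies inside a large part, by Step 4. Its ends have different levels, so one of them is off the median. There are thus at most $2n/W$ such edges. Adding the edges that are not tight, by Lemma~\ref{l:first}(b), gives at most $2n/W+2n/(W-2)\le5n/W$.
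\end{proof}

\subsection{Building the matching}

We now run a second auction, on the network itself. The left nodes are the bidders, and the right nodes are the items, with new prices $p(v)$ starting at 0. Every edge $uv$ gives $u$ a \emph{coarse offer}, which is the least multiple of $W$ greater than $p(v)$. An exposed edge also gives $u$ the \emph{fine offer} $p(v)+1$. Let $h'=\lceil\sqrt{nW}\,\rceil$.

\medskip\noindent
{\bf SecondAuction.} While some bidder owns no item and has not retired, it finds its least offer. If that offer is at least $h'$, the bidder retires. Otherwise it takes the item and sets the price equal to the offer.

\medskip\noindent{\bf Proof of correctness}

\begin{lemma}\label{l:second}
SecondAuction finds a matching $M_2$ with $\nu-|M_2|\le6\sqrt{n/W}$. It can be run with $O(n^{3/2}/\sqrt W)$ calls to Publish and FindNbr and $\Ot(n^{1+\eta}h')$ further messages.
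\end{lemma}

\begin{proof}
Let $\ell(e)=1$ for exposed edges and $\ell(e)=W$ for hidden edges. The best offer over $uv$ is at most $p(v)+\ell(uv)$, and prices only rise. So the following hold at the end, for every edge $uv$. If $u$ has retired, then $h'\le p(v)+\ell(uv)$. If $u$ owns $v'$, then $p(v')\le p(v)+\ell(uv)$. Unowned items have price 0.

Take $M^*$ from Lemma~\ref{l:few}, so that $\sum_{e\in M^*}\ell(e)\le6n$. The symmetric difference of $M^*$ and $M_2$ contains $\nu-|M_2|$ disjoint augmenting paths. Each leads from a retired bidder to an unowned item. Adding the inequalities above along such a path shows that its edges from $M^*$ have total $\ell$-value at least $h'$. Hence $\nu-|M_2|\le6n/h'$.

Each purchase raises a price, so there are at most $nh'$ purchases and $n$ retirements. An item sends its exact price to its coordinators only. A bidder obtains its best fine offer from its own coordinators. These steps cost $\Ot(n^\eta)$ messages per bid. The published state of an item contains only $\lfloor p(v)/W\rfloor$ in place of its price, so there are $O(nh'/W)$ calls to Publish.

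Each bidder remembers the best coarse offer returned by its last FindNbr, initially 0. This value is a lower bound on its present coarse offers. If its best fine offer is no larger, the bidder does not search. Otherwise it calls FindNbr, with two possible outcomes.
\begin{itemize}[noitemsep]
\item The remembered value rises. This happens $O(h'/W)$ times per bidder.
\item The value is unchanged, so a coarse offer is the least offer. The bidder then retires, or it increases $\lfloor p(v)/W\rfloor$ for some item $v$. This happens $O(nh'/W)$ times in total.
\end{itemize}
Finally, $nh'/W=O(n^{3/2}/\sqrt W)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:match}]
Run FirstAuction, Prepare and SecondAuction. Then enlarge $M_2$ by depth-first searches for augmenting paths, as follows.

At the start of a search, all right nodes publish ``unvisited.'' A tour starts the search from each unmatched left node in turn. A left node holding the token uses FindNbr to find an unvisited neighbor, and returns the token if there is none. The neighbor publishes ``visited.'' If it is matched, it passes the token to its mate. If it is unmatched, the matching is augmented along the token's path, and the search ends.

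A search makes $O(n)$ calls. When a search finds no augmenting path, the matching is maximum. By Lemma~\ref{l:second}, this occurs after $O(\sqrt{n/W})$ searches.

Altogether there are $O(nW^7+n^{3/2}/\sqrt W)=O(n^{47/32})$ calls to Publish and FindNbr. They cost $\Ot(n^{47/32+0.52})=O(n^{1.99})$ messages. The setup, the one call to Expose, and all remaining steps cost $\Ot(n^{2-\eta})$.
\end{proof}

\section{Open problems and conclusions}

Knowing the ID's of its neighbors lets a network do more than find edges across a cut. It yields subquadratic message complexity for exact weighted shortest paths and for maximum bipartite matching, even without synchrony. In particular, neither problem has an $\Omega(m)$ lower bound that holds at all densities in this model.

The true exponents remain open. Our bounds are dominated by the setup, whose saving in Lemma~\ref{l:split} shrinks as the cost of Count approaches $\sqrt n$. Is this trade-off necessary? At which densities can the two problems be solved with $o(m)$ messages? Can the method be extended to weighted matching, to matching in general graphs, or to maximum flow? Finally, the algorithms of \cite{KKT} need only logarithmic working memory per node, while our coordinators store polynomially many words. Can small memory and subquadratic communication be achieved together?

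\begin{thebibliography}{99}\small
\bibitem{AW} J. Alman and R. Williams. Probabilistic rank and matrix rigidity. STOC 2017.
\bibitem{AMS} N. Alon, A. Moitra and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. STOC 2012.
\bibitem{Awe} B. Awerbuch. Complexity of network synchronization. \emph{J. ACM} 32(4), 1985.
\bibitem{AGPV} B. Awerbuch, O. Goldreich, D. Peleg and R. Vainish. A trade-off between information and communication in broadcast protocols. \emph{J. ACM} 37(2), 1990.
\bibitem{BGKL} L. Babai, A. G\'al, P. Kimmel and S. Lokam. Communication complexity of simultaneous messages. \emph{SIAM J. Comput.} 33(1), 2003.
\bibitem{BBST} A. Bernstein, J. Blikstad, T. Saranurak and T.-W. Tu. Maximum flow by augmenting paths in $n^{2+o(1)}$ time. FOCS 2024.
\bibitem{Bert} D. Bertsekas. The auction algorithm: a distributed relaxation method for the assignment problem. \emph{Ann. Oper. Res.} 14, 1988.
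\bibitem{CDXZ} S. Chi, R. Duan, T. Xie and T. Zhang. Faster min-plus product for monotone instances. STOC 2022.
\bibitem{CLP} E. Croot, V. Lev and P. Pach. Progression-free sets in $\mathbb Z_4^n$ are exponentially small. \emph{Ann. of Math.} 185, 2017.
\bibitem{DS} E. Dijkstra and C. Scholten. Termination detection for diffusing computations. \emph{Inform. Process. Lett.} 11(1), 1980.
\bibitem{DPPPR} F. Dufoulon, S. Pai, G. Pandurangan, S. Pemmaraju and P. Robinson. Message optimality and message-time trade-offs for APSP and beyond. PODC 2025.
\bibitem{DPRS} F. Dufoulon, G. Pandurangan, P. Robinson and M. Scquizzato. The singular optimality of distributed computation in LOCAL. OPODIS 2024.
\bibitem{Fred} G. Frederickson. A single source shortest path algorithm for a planar distributed network. STACS 1985.
\bibitem{Gabow} H. Gabow. Scaling algorithms for network problems. \emph{J. Comput. System Sci.} 31(2), 1985.
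\bibitem{GK} M. Ghaffari and F. Kuhn. Distributed MST and broadcast with fewer messages, and faster gossiping. DISC 2018.
\bibitem{GP} R. Gmyr and G. Pandurangan. Time-message trade-offs in distributed algorithms. DISC 2018. arXiv:1810.03513.
\bibitem{HK} J. Hopcroft and R. Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. \emph{SIAM J. Comput.} 2(4), 1973.
\bibitem{IKM} T. Izumi, N. Kitamura and T. Masuzawa. Beating quadratic time--message trade-off in distributed minimum spanning tree construction. arXiv:2608.30299, 2026.
\bibitem{KKT} V. King, S. Kutten and M. Thorup. Construction and impromptu repair of an MST in a distributed network with $o(m)$ communication. PODC 2015. arXiv:1502.03320.
\bibitem{KS} P. Klein and S. Subramanian. A randomized parallel algorithm for single-source shortest paths. \emph{J. Algorithms} 25(2), 1997.
\bibitem{MN} M. Maddah-Ali and U. Niesen. Fundamental limits of caching. \emph{IEEE Trans. Inform. Theory} 60(5), 2014.
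\bibitem{MK} A. Mashreghi and V. King. Broadcast and minimum spanning tree with $o(m)$ messages in the asynchronous CONGEST model. DISC 2018. arXiv:1806.04328.
\bibitem{PPPR} S. Pai, G. Pandurangan, S. Pemmaraju and P. Robinson. Can we break symmetry with $o(m)$ communication? PODC 2021. arXiv:2105.08917.
\bibitem{Schrijver} A. Schrijver. \emph{Combinatorial Optimization}, Chapters 16--17. Springer, 2003.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{l:cells}}

We use the following result of Mashreghi and King \cite{MK}. In our model, w.h.p., a rooted spanning tree can be built with $O(n^{3/2}\log^{3/2}n)$ messages. Given that tree, an MST for polynomially bounded weights can be built with $\Ot(n)$ more. Build $T$ in this way, count the nodes, and put $\Delta=n^{1-\eta}$.

\medskip\noindent
{\it Peeling.} Whenever a node has fewer than $\Delta$ remaining edges, it removes them and informs their other endpoints. Fewer than $n\Delta$ edges are removed, at a cost of $O(n\Delta)$ messages. The components formed by the remaining edges are the dense cells. Each has minimum degree at least $\Delta$, so there are at most $n^\eta$ of them.

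\medskip\noindent
{\it Dense cells.} Compute an MST with weight 1 on the remaining edges and weight 2 on the removed ones. Its edges of weight 1 form a spanning tree of each dense cell, on which a coordinator is elected. Add to this tree $\lceil\Delta\rceil$ edges of the cell at each node.

The resulting subgraph is connected and has minimum degree at least $\Delta$. Its diameter is at most $3n/\Delta$, because the neighborhoods of every third node on a shortest path are disjoint. The coordinator builds a breadth-first tree of the subgraph, one layer at a time. Over all cells this costs $O(n\Delta+n^{1+\eta})$ messages. Each node then sends its ID up the tree, which also sets up the return routes.

\medskip\noindent
{\it Indices.} Let $N'=\lceil n^{1+\eta}\rceil$ and $N=N'+n$. The coordinator considers a universal family of hash functions into $[N']$ with $O(\log n)$-bit descriptions. It picks one under which at most $n^2/N'$ pairs of the cell's ID's collide. It assigns the colliding nodes distinct indices above $N'$, and every other node gets its hash value. It then broadcasts the function and the $O(n^{1-\eta})$ exceptions down its tree. This costs $O(n^{2-\eta})$ messages in total.

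\medskip\noindent
{\it Light cells.} We apply ball growing \cite{Awe} to the removed edges, in rounds. A round considers only the edges not yet placed in a cell, and starts with all nodes unclaimed. A token walks around $T$. At each unclaimed node it grows a breadth-first ball among the unclaimed nodes. It stops when the number of edges from the ball to other unclaimed nodes is at most the number of edges inside the ball. Until then the number inside more than doubles at each step, so the radius is $O(\log n)$.

The nodes of the ball are now claimed. The edges inside it, if any, form a light cell, and the center gathers them and becomes the coordinator. Each round places at least half of the edges that it considers, so there are $O(\log n)$ rounds. A node joins at most one cell per round. Each ball costs $O(\log n)$ messages per incident edge, so the total cost is $\Ot(n\Delta)$. \qed

\end{document}
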